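# Learning Polynomial Threshold Functions with Massart Noise: Thin Factors Are the Only Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what makes polynomial threshold functions (PTFs) hard to learn with Massart noise under the Gaussian distribution. For any fixed degree and noise bound, we give a $d^{\widetilde O(1/\gamma^2)}\mathrm{poly}(1/\epsilon)$-time algorithm that learns *every* PTF to error $\epsilon$, up to an approximate factor that is negative with probability less than $\gamma$. This yields polynomial-time learners for all homogeneous multilinear PTFs and for all balanced PTFs in the sense of smoothed analysis. Conversely, in the Statistical Query model every such thin factor can be hidden, and the exponent $1/\gamma^2$ is optimal. The algorithm rests on a robust real Nullstellensatz whose losses are polynomial in the number of variables. It implies that each approximate stationary point of the ramp loss computes the sign of an approximate factor of the target.

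## 1 Introduction

### 1.1 Background and Motivation

A degree-$k$ polynomial threshold function is a function $f(x)=\mathrm{sign}(p(x))$, where $p:\mathbb R^d\to\mathbb R$ is a polynomial of degree at most $k$. The case $k=1$ gives halfspaces, and larger $k$ gives the classifiers of polynomial kernel methods. With clean labels, linear programming learns PTFs of any fixed degree in polynomial time. We consider labels corrupted by bounded, instance-dependent noise [MN06].

**Definition 1.1 (Learning PTFs with Massart noise).** Let $f=\mathrm{sign}(p^*)$, where $p^*$ is unknown and has degree at most $k$. An example $(x,y)$ has $x\sim\mathcal N(0,I_d)$. Its label is $-f(x)$ with an unknown probability $\eta(x)\le\eta<1/2$, and $f(x)$ otherwise. From independent examples, the learner must find $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$.

For $k=1$ the problem is well understood. Origin-centered halfspaces are learnable in polynomial time [ABHU15, ABHZ16, DKTZ20, ZSA20]. If the smaller side of a halfspace has mass $\gamma$ and $\eta$ is constant, time $d^{O(\log(1/\gamma))}\mathrm{poly}(1/\epsilon)$ suffices, and there is a matching Statistical Query (SQ) lower bound [DKKTZ22].

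For $k\ge2$, the best algorithm we know of ignores the Massart condition. It runs agnostic polynomial regression in time $d^{\widetilde O(1/\epsilon^2)}$ [KKMS08, KOS08, Kan11, PSW26]. This leaves two questions open, even for quadratics. Is Massart noise easier than adversarial noise for PTFs? For which PTFs can $\epsilon$ be removed from the exponent?

### 1.2 Our Results

The answers depend on how the target factors. We write $\|p\|^2=\mathbf E[p(x)^2]$ and normalize $\|p^*\|=1$. For real functions $p,q$, let $\mathrm{dis}(p,q)=\Pr[\mathrm{sign}\,p(x)\ne\mathrm{sign}\,q(x)]$.

**Definition 1.2 (Bias and approximate factors).** The *bias* of a polynomial $b$ is $\min\{\Pr[b>0],\Pr[b<0]\}$. A *$\tau$-factorization* of $p^*$ is a pair $(a,b)$ of nonzero polynomials, possibly constant, with $\deg(ab)\le k$ and $\|p^*-ab\|\le\tau$. We call $a$ and $b$ *$\tau$-factors*.

Informally, a factor is *thin* if its bias is small but positive. Our main theorem makes no assumption on the target.

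**Theorem 1.3 (Learning up to a thin factor).** *Fix $k$ and $\eta<1/2$. There is an algorithm that, given $\gamma,\tau\in(0,1/2]$, runs in time $d^{\widetilde O(1/\gamma^2)}\mathrm{poly}(1/\tau)$ and outputs a degree-$k$ PTF $h$. With probability at least $9/10$, some $\tau$-factorization $(a,b)$ of $p^*$ satisfies*
$$\mathrm{dis}(h,a)\le\tau,\qquad \Pr[b<0]<\gamma,\qquad \mathrm{dis}(h,f)\le\Pr[b<0]+\tau. \tag{1}$$
*In particular, if $\tau\le\epsilon/2$ and no $\tau$-factor of $p^*$ has bias in $(\epsilon/2,\gamma)$, then $\mathrm{dis}(h,f)\le\epsilon$.*

Theorem 4.1 gives the dependence on $\eta$. Our first application is the degree-$k$ analogue of origin-centered halfspaces. Let $\mathcal H_k$ be the span of the Hermite polynomials of degree exactly $k$. It contains every homogeneous multilinear polynomial of degree $k$, reducible or not.

**Corollary 1.4 (Homogeneous multilinear PTFs).** *For each fixed $k$, targets $p^*\in\mathcal H_k$ are properly learnable in time $\mathrm{poly}(d,1/\epsilon,1/(1-2\eta))$.*

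A *$\rho$-perturbation* of a unit-norm polynomial $p_0$ is $p_0+\rho g$. Here $\rho\le1$, and $g$ has independent $\mathcal N(0,1/N)$ coefficients in an orthonormal basis of the $N$-dimensional space of polynomials of degree at most $k$.

**Corollary 1.5 (Smoothed PTFs).** *Fix $k\ge2$ and $\eta<1/2$. For every $p_0$, a $\rho$-perturbation has the following property with probability at least $1-\delta$. If its bias is at least $\gamma$, then its sign is properly learned in time $d^{\widetilde O(1/\gamma^2)}\mathrm{poly}(1/(\epsilon\rho\delta))$, for every choice of the noise rates.*

Thin factors are a real obstacle. Say that a problem has *SQ cost* at least $Q$ if every SQ algorithm solving it with probability $2/3$ makes at least $Q$ queries or uses tolerance below $1/Q$.

**Theorem 1.6 (SQ lower bounds).** *Fix $k\ge2$ and $\eta\in(0,1/2)$, and let $\gamma>0$ be sufficiently small.*

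1. *For $d\ge\gamma^{-4}$, learning $\mathrm{sign}(\langle v,x\rangle^2-9\gamma^2)$ to error $\gamma/10$, with $v$ an unknown unit vector, has SQ cost $d^{\Omega(1/\gamma^2)}$. This remains true after normalizing and applying a $\rho$-perturbation with $\rho\le\gamma^2d^{-k}$. With high probability the targets have bias in $[\gamma,4\gamma]$.*
2. *Let $b$ be any polynomial on $\mathbb R^n$ with $\Pr[b<0]=\gamma$. Let $d$ be sufficiently large and let $a$ be any nonzero polynomial on $\mathbb R^d$. Learning $\mathrm{sign}(a(x)b(Ux))$ to error $\gamma/10$, with $U$ an unknown $n\times d$ matrix with orthonormal rows, has SQ cost $d^{\Omega(\log(1/\gamma))}$.*

By Part 1, the exponents in Theorem 1.3 and Corollary 1.5 are optimal for SQ algorithms up to logarithmic factors. Taking $\gamma=10\epsilon$ shows that in the worst case, already for quadratics, Massart noise is essentially as hard as adversarial noise.

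For quadratics we also obtain a sharp threshold. Define the *quadratic weight* of $p$ as $\|\mathrm{proj}_{\mathcal H_2}p\|^2/\|p\|^2$.

**Corollary 1.7 (A threshold at $2/3$).** *Fix $\eta\in(0,1/2)$ and $\omega$, and consider degree-2 targets of quadratic weight at least $\omega$. If $\omega>2/3$, they are learnable in time $\mathrm{poly}(d/\epsilon)$. If $\omega\le2/3$, the SQ cost is $d^{\Omega(1/\epsilon^2)}$ for all small $\epsilon$ and $d\ge\epsilon^{-4}$.*

The exponents in our $\mathrm{poly}(\cdot)$ bounds depend on $k$ through a compactness argument. We do not obtain explicit values for them.

### 1.3 Technical Overview

The gradient of the ramp loss at $p$ is an average over the band $\{|p|\le\sigma\}$. Whatever the noise rates, its correlation with $p^*$ is large unless $p^*$ nearly vanishes on that band. Hence, at a stationary point, the decision boundary of $p$ essentially lies in the zero set of $p^*$. This does not make $p$ correct, since $p$ could be a factor of $p^*$. We prove that nothing else can happen.

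For exact vanishing this is classical algebra. We need it for approximate vanishing, with errors polynomial in $d$. A direct use of the Łojasiewicz inequality gives an exponent that depends on $d$. We instead take a sequence of potential counterexamples and work modulo polynomials that are smaller than every inverse polynomial. The quotient ring has unique factorization, by a theorem of Erman, Sam and Snowden [ESS19]. The exact argument can then be carried out in that ring.

It remains to reach a stationary point that misses only a thin factor. We run polynomial regression once, at accuracy about $\gamma$ rather than $\epsilon$. A perceptron-style loop then takes a correcting step whenever its iterate is far from this coarse hypothesis, and a gradient step otherwise.

For the lower bounds, we show that low-degree polynomials cannot concentrate on the negative region of a thin factor. By duality, bounded noise elsewhere can cancel all low-degree evidence of that region.

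### 1.4 Related and Prior Work

**Prior work on Massart noise.** The analysis of the normalized ramp loss through its band-supported gradient is due to Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20], and Lemma 3.1 adapts their computation. Their theorem requires two-sided density bounds on all two-dimensional projections, which fail for polynomial features. For $k=1$, the bound of [DKKTZ22] is better than Theorem 1.3. Part 2 of Theorem 1.6 extends their lower bound from halfspaces to arbitrary factors. Our duality step follows [DKPZ21, DKKTZ22].

Distribution-free Massart learners [DGT19, CKMY20] apply to PTFs through the monomial expansion. They guarantee misclassification error $\eta+\epsilon$, which does not imply closeness to $f$. Our correcting step is a version of the distillation procedure of [CKMY20]. The distribution-free lower bounds of [DK22, NT22] use PTFs of growing degree over non-Gaussian marginals.

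**Comparison to adversarial noise.** For Gaussian PTFs, polynomial-time algorithms achieve error $\mathrm{opt}^{\Omega(1/k)}+\epsilon$ [DKS18] and $O(\mathrm{opt}^{1-c})+\epsilon$ [DKKLZ24]. Under Massart noise $\mathrm{opt}$ can be a constant, so these do not recover the target. Error $\mathrm{opt}+\epsilon$ has SQ cost $d^{\Omega(1/\epsilon^2)}$ under adversarial noise [DKPZ21]. Theorem 1.6 obtains this cost from Massart noise alone.

**Algebraic background.** The exact form of our structural result is the sign-change criterion of real algebraic geometry [BCR98, Section 4.5]. The field of "moderate modulo negligible" numbers is Robinson's [LR75]. Ultraproducts of polynomial rings are used in [ESS19] to prove bounds independent of the number of variables. We combine the two constructions.

## 2 Preliminaries

We assume $d\ge2$ and count real arithmetic operations at unit cost. Unless stated otherwise, $c,C>0$ are constants depending only on $k$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with inner product $\langle p,q\rangle=\mathbf E[pq]$ and dimension $N$. Then $\mathcal H_k$ is the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$.

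Define $\phi_x\in\mathcal P_k$ by $\langle\phi_x,q\rangle=q(x)$ for all $q\in\mathcal P_k$, so that $\mathbf E\|\phi_x\|^2=N$. The standard normal density is $\varphi$. With $\beta=1-2\eta$, the Massart condition reads $\mathbf E[y\mid x]=\beta(x)f(x)$, where $\beta(x)\in[\beta,1]$.

**Fact 2.1.** *Let $q\neq0$ have degree at most $m$, where $m\ge1$.*

- *(a) [CW01] $\Pr[|q|\le t\|q\|]=O(m\,t^{1/m})$. Consequently $\|qr\|\ge c_m\|q\|\|r\|$ whenever $\deg r\le m$.*
- *(b) (Hypercontractivity [O'D14, Bec92]) $\|q\|\le3^m\,\mathbf E|q|$. The same holds for the uniform measure on a sphere.*
- *(c) [O'D14] $\Pr[|q|>t\|q\|]\le C_m\exp(-c_mt^{2/m})$.*
- *(d) The norm $\|q\|$ and the largest absolute monomial coefficient of $q$ agree up to a factor $d^{O_m(1)}$.*

**Claim 2.2.** *If $p\in\mathcal P_k$ has unit norm and $\|p-q\|\le\tau\le1$, then $\mathrm{dis}(p,q)\le C\tau^{1/(2k)}$.*

*Proof.* A disagreement requires $|p|\le\sqrt\tau$ or $|p-q|\ge\sqrt\tau$. Apply Fact 2.1(a) and Markov's inequality. ∎

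**Fact 2.3 ([KKMS08, KOS08, Kan11, PSW26]).** *Under Gaussian marginals and arbitrary labels, polynomial regression runs in time $d^{\widetilde O(k^2/\zeta^2)}$. With probability $0.99$ it outputs a classifier $H$ whose misclassification error exceeds that of the best degree-$k$ PTF by at most $\zeta$.*

Under Massart noise this excess equals $\mathbf E[\beta(x)\mathbf 1\{H\ne f\}]$, so $\mathrm{dis}(H,f)\le\zeta/\beta$.

## 3 Main Structural Result: Stationary Points Are Factors

For unit $p,q\in\mathcal P_k$ and $\sigma>0$, define
$$\mathcal B_\sigma(p,q)=\tfrac1\sigma\mathbf E\big[|q|\,\mathbf 1\{|p|\le\sigma\}\big],\qquad G_\sigma(p)=\tfrac1\sigma\mathbf E\big[y\,\mathbf 1\{|p(x)|\le\sigma\}\,(\phi_x-p(x)\,p)\big].$$
The vector $G_\sigma(p)$ is the negative gradient of the ramp loss $\mathbf E[\mathrm{clip}(-y\,p(x)/(\sigma\|p\|))]$, where clip truncates to $[-1,1]$. The vector inside the expectation is always orthogonal to $p$.

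**Lemma 3.1.** $\langle G_\sigma(p),p^*\rangle\ge\beta\,\mathcal B_\sigma(p,p^*)-C\sigma^{1/k}$.

*Proof.* The inner product equals
$$\tfrac1\sigma\mathbf E\big[\beta(x)|p^*|\mathbf 1\{|p|\le\sigma\}\big]-\langle p,p^*\rangle\cdot\tfrac1\sigma\mathbf E\big[y\,p\,\mathbf 1\{|p|\le\sigma\}\big].$$
The second term has absolute value at most $\Pr[|p|\le\sigma]\le C\sigma^{1/k}$. ∎

Thus $\mathcal B_\sigma(p,p^*)$ is small at every approximate stationary point. The following theorem describes all $p$ for which this quantity is small.

**Theorem 3.2 (Robust real Nullstellensatz).** *For every $k$ there is an integer $M$ with the following property. Let $\tau\in(0,1/2]$, let $p,q\in\mathcal P_k$ have unit norm, and suppose that*
$$0<\sigma\le(\tau/d)^M\qquad\text{and}\qquad\mathcal B_\sigma(p,q)\le(\tau/d)^M.$$
*Then $q$ has a $\tau$-factorization $(a,b)$ with $\mathrm{dis}(p,a)\le\tau$.*

### 3.1 Warm-up: Exact vanishing

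Suppose that $q$ vanishes at every point where $p$ changes sign. Write $p=as^2w$, where $a$ collects the primes of odd multiplicity in $p$ that divide $q$, and $w$ collects those that do not. Then $a$ divides $q$, and it suffices to show that $w$ does not take both signs.

If it did, it would take both signs on each line of an open set of lines parallel to some axis. Write $x=(t,z)$ with $t$ along that axis. Since $w$ and $q$ are coprime, there is an identity $uw+vq=r(z)$ with $r\ne0$. Choose one of the lines on which $r(z)\ne0$ and $p\not\equiv0$. On this line $w$ has a root of odd multiplicity. There $q\ne0$, and hence $a\ne0$. So $p$ changes sign at a point where $q\ne0$, a contradiction.

### 3.2 Unique factorization modulo negligible errors

Fix a non-principal ultrafilter on $\mathbb N$. A property holds for *most* $n$ if the set where it holds belongs to the ultrafilter. Fix integers $d_n\ge1$ and reals $\Lambda_n\ge\max\{2,d_n\}$.

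Consider sequences $(r_n)$ of polynomials $r_n\in\mathbb R[x_1,\dots,x_{d_n}]$ of uniformly bounded degree. Such a sequence is

- *moderate* if, for some constant $K$, we have $\|r_n\|\le\Lambda_n^K$ for most $n$;
- *negligible* if, for every constant $K$, we have $\|r_n\|\le\Lambda_n^{-K}$ for most $n$.

By Fact 2.1(d), we may use the largest coefficient in place of the norm. Hence the moderate sequences form a ring, and the negligible ones form an ideal. Let $\mathcal R$ be the quotient, graded by degree. If a class is nonzero, then for some $K$ its representative satisfies $\|r_n\|\ge\Lambda_n^{-K}$ for most $n$.

It follows that the degree-zero part $\mathbb K$ of $\mathcal R$ is an ordered field. An element is positive exactly when, for some $K$, its representative is at least $\Lambda_n^{-K}$ for most $n$. Positive elements have square roots. Monic polynomials of odd degree have roots, because real roots of their monic representatives are moderate. Therefore $\mathbb K$ is real closed.

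We use the following result, whose short proof is recalled in Appendix A.

**Fact 3.3 ([ESS19]).** *Let $R=\bigoplus_{j\ge0}R_j$ be a commutative graded ring, where $R_0$ is a field of characteristic zero. Suppose that for every nonzero homogeneous $r$ of positive degree, some homogeneous derivation $\partial$ of negative degree has $\partial r\ne0$. Then $R$ is a polynomial ring over $R_0$, possibly in infinitely many variables.*

**Lemma 3.4.** *The ring $\mathcal R$ is a unique factorization domain.*

*Proof.* Let $r\ne0$ be homogeneous of positive degree, with a homogeneous representative $(r_n)$. Let $x_{i_n}$ be a variable in the monomial of $r_n$ with the largest absolute coefficient. Applying $\partial/\partial x_{i_n}$ termwise preserves moderate and negligible sequences. It therefore defines a derivation of $\mathcal R$ of degree $-1$, and this derivation does not kill $r$. By Fact 3.3, $\mathcal R$ is a polynomial ring over a field. ∎

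### 3.3 Proof of Theorem 3.2

Suppose that no $M$ works. For each $n$, take a counterexample $(d_n,\tau_n,\sigma_n,p_n,q_n)$ to the statement with $M=n$. Form $\mathcal R$ with $\Lambda_n=d_n/\tau_n\ge4$. Then
$$\sigma_n\le\Lambda_n^{-n},\qquad\mathcal B_{\sigma_n}(p_n,q_n)\le\Lambda_n^{-n}.$$
Let $p,q\in\mathcal R$ be the classes of $(p_n)$ and $(q_n)$. Both are nonzero. Below, $K_1,K_2,K_3$ are constants independent of $n$.

**Step 1: Factoring.** By Lemma 3.4, we can write
$$p=as^2w,\qquad q=ab,\qquad w\text{ coprime to }q,$$
where $a$ is the product of the primes that divide $q$ and have odd multiplicity in $p$. Degrees add in a graded domain, so $\deg a+\deg b\le k$. Choose representatives $a_n,b_n,s_n,w_n$ whose degrees do not exceed those of their classes. They are nonzero for most $n$.

The sequences $q_n-a_nb_n$ and $p_n-a_ns_n^2w_n$ are negligible. So for most $n$, the pair $(a_n,b_n)$ is a $\tau_n$-factorization of $q_n$, and Claim 2.2 gives $\mathrm{dis}(p_n,a_nw_n)\le\tau_n/2$. If $w_n$ had bias at most $\tau_n/2$, then $(a_n,b_n)$ or $(-a_n,-b_n)$ would satisfy the conclusion of the theorem. Hence $w_n$ has bias greater than $\tau_n/2$ for most $n$.

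**Step 2: Choosing an axis.** For these $n$, the variance of $\mathrm{sign}\,w_n$ is at least $\tau_n$. By the Efron–Stein inequality, resampling some coordinate flips this sign with probability at least $\tau_n/(2d_n)=1/(2\Lambda_n)$. After permuting the variables for each $n$, we may assume that it is the first coordinate. Write $x=(t,z)$.

We have $\mathcal R=\mathcal R'[t]$, where $\mathcal R'$ is built in the same way from the variables $z$. Lemma 3.4 also applies to $\mathcal R'$. By Gauss's lemma, $w$ and $q$ remain coprime over the fraction field of $\mathcal R'$. Clearing denominators in Bézout's identity gives
$$uw+vq=r,\qquad u,v\in\mathcal R,\quad 0\ne r\in\mathcal R'. \tag{2}$$

**Step 3: Choosing a line.** Draw independent standard Gaussians $t',t''\in\mathbb R$ and $z\in\mathbb R^{d_n-1}$. With probability at least $1/(2\Lambda_n)$, we have $w_n(t',z)\,w_n(t'',z)<0$. For a large enough $K_1$ and most $n$, each of the following eight inequalities fails with probability at most $1/(20\Lambda_n)$:
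$$|w_n(t',z)|,\ |w_n(t'',z)|,\ |p_n(t',z)|,\ |r_n(z)|\ \ge\ \Lambda_n^{-K_1}, \tag{3}$$
$$\varphi(t'),\ \varphi(t'')\ge\Lambda_n^{-K_1},\qquad\|z\|_2\le\Lambda_n^{K_1}, \tag{4}$$
$$\frac1{\sigma_n}\int|q_n(t,z)|\,\mathbf 1\{|p_n(t,z)|\le\sigma_n\}\,\varphi(t)\,dt\le20\Lambda_n^{1-n}. \tag{5}$$
Here (3) follows from Fact 2.1(a), (4) from Gaussian tail bounds, and (5) from Markov's inequality. Since $8/20<1/2$, for most $n$ we can fix $(t'_n,t''_n,z_n)$ satisfying the sign condition and (3)–(5).

**Step 4: Finding a sign change.** By (4), the chosen points are moderate. Substituting $z=z_n$ is therefore a ring homomorphism $\mathcal R\to\mathbb K[t]$, which we denote by a bar. By (3), $\bar p\ne0$ and $\bar r\ne0$. Moreover, $\bar w$ takes nonzero values of opposite signs at the classes $t',t''\in\mathbb K$.

As $\mathbb K$ is real closed, $\bar w$ has a root $\theta$ of odd multiplicity strictly between $t'$ and $t''$. By (2), $\bar q(\theta)\ne0$, and so $\bar a(\theta)\ne0$. Thus $\theta$ is a root of odd multiplicity of $\bar p=\bar a\bar s^2\bar w$.

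**Step 5: Returning to the reals.** Between $t'_n$ and $t''_n$, both $p_n(\cdot,z_n)$ and $q_n(\cdot,z_n)$ are $L_n$-Lipschitz, with $L_n=\Lambda_n^{K_2}$. Let $L\in\mathbb K$ be the class of $(L_n)$. Choose $\Delta>0$ in $\mathbb K$ so small that

- the points $\theta\pm\Delta$ lie strictly between $t'$ and $t''$;
- $\bar p(\theta-\Delta)\,\bar p(\theta+\Delta)<0$;
- $2L\Delta<|\bar q(\theta)|$.

Strict inequalities in $\mathbb K$ hold for representatives, for most $n$. So for some $K_3$ and most $n$, the real interval $I_n=[\theta_n-\Delta_n,\theta_n+\Delta_n]$ has the following properties. On $I_n$, we have $|q_n(\cdot,z_n)|\ge\Lambda_n^{-K_3}$ and $\varphi\ge\Lambda_n^{-K_1}$. At its endpoints, $p_n(\cdot,z_n)$ has opposite signs and absolute value at least $\Lambda_n^{-K_3}\ge\sigma_n$.

By the Lipschitz bound, $|p_n(\cdot,z_n)|\le\sigma_n$ on a subset of $I_n$ of length at least $2\sigma_n/L_n$. The left side of (5) is therefore at least $2\Lambda_n^{-K_1-K_2-K_3}$. This holds for arbitrarily large $n$, which contradicts (5). ∎

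## 4 Main Algorithmic Result: Proof of Theorem 1.3

We prove the following more detailed statement.

**Theorem 4.1.** *For each fixed $k$, Algorithm 1 runs in time $d^{\widetilde O_k(1/(\beta^4\gamma^2))}\,\tau^{-O_k(1)}$. With probability at least $9/10$, its output satisfies (1) for some $\tau$-factorization of $p^*$.*

We begin with the correcting step. Let $H$ be a classifier with $\mathrm{dis}(H,f)\le\beta\gamma/32$. By Fact 2.1(a), there is $\lambda=c\gamma^k\le1$ such that $\Pr[|q|<\lambda]\le\gamma/32$ for every unit $q\in\mathcal P_k$. For unit $p$, define
$$A_p=\{x:|p(x)|\ge\lambda,\ \mathrm{sign}\,p(x)\ne H(x)\},\qquad F(p)=\mathbf E\Big[\mathbf 1_{A_p}(x)\,\frac{y-\frac\beta2\,\mathrm{sign}\,p(x)}{|p(x)|}\,\phi_x\Big].$$

**Lemma 4.2.** *Let $\alpha=\beta\lambda\gamma^2/400$. If $\mathrm{dis}(p,H)\ge\gamma/8$, then $\langle F(p),p\rangle\le-\alpha$ and $\langle F(p),p^*\rangle\ge\alpha$.*

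*Proof.* We have $\Pr[A_p]\ge3\gamma/32$. On $A_p\cap\{H=f\}$, the quantity $\mathbf E[y\mid x]\,\mathrm{sign}\,p(x)$ is negative. Hence
$$\langle F(p),p\rangle=\mathbf E[\mathbf 1_{A_p}\,y\,\mathrm{sign}\,p]-\tfrac\beta2\Pr[A_p]\le\tfrac{\beta\gamma}{32}-\tfrac{3\beta\gamma}{64}\le-\alpha.$$
The Massart condition gives $\langle F(p),p^*\rangle\ge\frac\beta2\mathbf E[\mathbf 1_{A_p}|p^*|/|p|]$. Remove from $A_p$ the sets $\{|p^*|<\lambda\}$ and $\{p^2>32/\gamma\}$, each of measure at most $\gamma/32$. What remains contributes at least $\frac\beta2\cdot\frac\gamma{32}\cdot\lambda\sqrt{\gamma/32}\ge\alpha$. ∎

With $M$ from Theorem 3.2, set
$$\tau_0=c(\gamma\tau)^{2k},\qquad\xi=(\tau_0/d)^M,\qquad\mu=\min\{\alpha,\beta\xi\},$$
$$\sigma=c\mu^k,\qquad B=2\sqrt N/\sigma,\qquad T=\lceil(200B/\mu)^2\rceil.$$
We take $c$ small enough that $\sigma\le\mu/2$, the error term in Lemma 3.1 is at most $\mu/200$, and
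$$\tau_0+C\tau_0^{1/(2k)}\le\min\{\tau,\gamma/2\}, \tag{6}$$
where $C$ is the constant of Claim 2.2.

> **Algorithm 1: Learning a PTF up to a thin factor**
>
> 1. Compute $H$ by Fact 2.3 with $\zeta=\beta^2\gamma/32$. Set $W_1=0\in\mathcal P_k$.
> 2. For $j=1,\dots,T$, using $100T^2$ fresh examples for each empirical mean:
>    - Let $p_j=W_j/\|W_j\|$, or any unit vector if $W_j=0$.
>    - If the empirical value of $\mathrm{dis}(p_j,H)$ is at least $3\gamma/16$, let $g_j$ be the empirical value of $F(p_j)$ (a *correcting step*).
>    - Otherwise, let $g_j$ be the empirical value of $G_\sigma(p_j)$ (a *gradient step*).
>    - Set $W_{j+1}=W_j+g_j$.
> 3. Return $h=\mathrm{sign}\,p_J$, with $J$ uniform in $\{1,\dots,T\}$.

*Proof of Theorem 4.1.* We have $T=(d/(\beta\gamma\tau))^{O_k(1)}$, which together with Fact 2.3 gives the running time.

Since $\sigma\le\lambda/2$, the vectors averaged in $F$ and $G_\sigma$ have norm at most $\|\phi_x\|/\sigma$. Their second moments are thus at most $B^2/4$. By Fact 2.3, Chebyshev's inequality and a union bound, the following hold with probability at least $0.98$:

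- $\mathrm{dis}(H,f)\le\beta\gamma/32$;
- every $g_j$ is within $\mu/200$ of its expectation;
- every disagreement estimate is within $\gamma/16$ of its expectation.

Assume this event. Correcting steps then have $\mathrm{dis}(p_j,H)\ge\gamma/8$, and gradient steps have $\mathrm{dis}(p_j,H)\le\gamma/4$.

In every step, $\|g_j\|\le B$ and $\langle g_j,W_j\rangle\le0$. The latter holds by Lemma 4.2 for correcting steps and by orthogonality for gradient steps. Therefore
$$\|W_{T+1}\|\le B\sqrt T\le T\mu/200.$$

Call $j$ *good* if it is a gradient step and $\mathcal B_\sigma(p_j,p^*)\le\xi$. Lemmas 3.1 and 4.2 give, for every $j$,
$$\langle g_j,p^*\rangle\ge\mu\,\mathbf 1\{j\text{ is not good}\}-\mu/100.$$
The left sides sum to $\langle W_{T+1},p^*\rangle\le T\mu/200$. So $J$ is good with probability at least $0.98$.

If $J$ is good, Theorem 3.2 gives a $\tau_0$-factorization $(a,b)$ of $p^*$ with $\mathrm{dis}(h,a)\le\tau_0$. Note that $\Pr[b<0]=\mathrm{dis}(a,ab)$. By Claim 2.2 and (6),
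$$\big|\mathrm{dis}(h,f)-\Pr[b<0]\big|\le\mathrm{dis}(h,a)+\mathrm{dis}(ab,f)\le\min\{\tau,\gamma/2\}.$$
Finally, $\mathrm{dis}(h,f)\le\gamma/4+\gamma/32<\gamma/2$. This proves all three inequalities in (1). ∎

## 5 Targets Without Thin Factors

*Proof of Corollary 1.4.* Run Algorithm 1 inside $\mathcal H_k$. That is, omit $H$, take only gradient steps, and project each $g_j$ onto $\mathcal H_k$. Use $\tau_0=c(\beta\epsilon)^{2k}$ and $\mu=\beta\xi$. The projection does not change inner products with $p_j$ or $p^*$, so the analysis above applies. In time $\mathrm{poly}(d,1/\epsilon,1/\beta)$, with probability at least $0.96$, we obtain a unit $p\in\mathcal H_k$ with $\mathrm{dis}(p,a)\le\tau_0$ for some $\tau_0$-factorization $(a,b)$.

By Cauchy–Schwarz and Fact 2.1(b),
$$\mathbf E[pa]=\mathbf E|pa|-2\,\mathbf E\big[|pa|\mathbf 1\{pa<0\}\big]\ge(9^{-k}-2\sqrt{\tau_0})\,\|pa\|>0.$$
Since $p$ is orthogonal to $\mathcal P_{k-1}$, this forces $\deg a=k$. So $b$ is constant. By Claim 2.2, $\mathrm{sign}\,p$ is $(\beta\epsilon/4)$-close to $f$ or to $-f$. Its correlation with $y$ is at least $\beta/2$ in the first case and at most $-\beta/2$ in the second. A further $O(1/\beta^2)$ examples distinguish the two. ∎

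*Proof of Corollary 1.5.* Consider bivariate polynomials of degree at most $k$. For $0<i<k$, the products of a polynomial of degree at most $i$ and one of degree at most $k-i$ form a semialgebraic set of dimension at most
$$\tbinom{i+2}2+\tbinom{k-i+2}2-1=\tbinom{k+2}2-i(k-i).$$
Hence some nonzero polynomial $\Psi$ in the $\binom{k+2}2$ coefficients, depending only on $k$, vanishes on all these products. For $p\in\mathcal P_k$, let $\Psi(p)$ be its value on $p(x_1,x_2,0,\dots,0)$. Then $\Psi(ab)=0$ whenever $a,b$ are nonconstant and $\deg(ab)\le k$.

Let $\tilde p=p_0+\rho g$. Condition on all Hermite coefficients of $g$ that involve a variable other than $x_1,x_2$. Then $\Psi(\tilde p)$ is a polynomial in the remaining Gaussian coefficients. Its top-degree part does not depend on $p_0$ or on the conditioning, so its $L_2$ norm is at least $c(\rho/\sqrt N)^{\deg\Psi}$. By Fact 2.1(a) and Markov's inequality, with probability at least $1-\delta$,
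$$|\Psi(\tilde p)|\ge(\delta\rho/d)^C\qquad\text{and}\qquad\|\tilde p\|\le1+\sqrt{2/\delta}.$$

The map $\Psi$ is $(d/\delta)^C$-Lipschitz within distance $1$ of $\tilde p$. So for $\tau=(\gamma\epsilon\delta\rho/d)^{C'}$ with $C'$ large, no $\tau$-factorization of $p^*=\tilde p/\|\tilde p\|$ has both factors nonconstant. If $b$ is constant, its bias is $0$. If $a$ is constant, $b$ has bias at least $\gamma/2$ by Claim 2.2. Apply Theorem 1.3 with $\gamma/2$ in place of $\gamma$. ∎

*Proof of Corollary 1.7.* The polynomial $\langle v,x\rangle^2-9\gamma^2$ has quadratic weight $2/(2+(1-9\gamma^2)^2)>2/3$. So the lower bound follows from Theorem 1.6 with $\gamma=10\epsilon$.

Now let $\omega>2/3$, and let constants depend on $\omega$. If $\tau$ is below a small constant, every $\tau$-factorization $(a,b)$ has a product of quadratic weight at least some $\omega'>2/3$. By Theorem 1.3, it suffices to show that a nonconstant $b$ has bias $\Omega(1)$.

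Suppose first that $a$ and $b$ have degree one, with linear parts $a_1$ and $b_1$. Then
$$c\|a\|\|b\|\le\sqrt{\omega'}\,\|ab\|\le\|a_1b_1\|\le\sqrt3\,\|a\|\|b_1\|.$$
So $b$ defines a halfspace at bounded distance from the origin, and its bias is $\Omega(1)$.

Otherwise $a$ is constant. After rotating and scaling,
$$b=\sum_i\lambda_i(x_i^2-1)+\langle\ell,x\rangle+b_0,\qquad\sum_i\lambda_i^2=1,\qquad\|\ell\|_2^2+b_0^2\le s_0^2,$$
where $s_0=\sqrt{2/\omega'-2}<1$. Let $s=(1+s_0)/2$, and let $Q$ be the product of the laws $\mathcal N(0,1-s\lambda_i)$. Under $Q$, the mean of $b$ is $b_0-s\le-(1-s_0)/2$, and its variance is at most $10$. Cantelli's inequality gives $Q[b<0]=\Omega(1)$.

The density of $Q$ with respect to $\mathcal N(0,I)$ has second moment $\prod_i(1-s^2\lambda_i^2)^{-1/2}\le(1-s^2)^{-1/2}$. By Cauchy–Schwarz, $\Pr[b<0]\ge\sqrt{1-s^2}\;Q[b<0]^2=\Omega(1)$. The same argument applies to $-b$. ∎

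## 6 Statistical Query Lower Bounds: Proof of Theorem 1.6

An SQ algorithm [Kea98] submits functions $\psi(x,y)\in[-1,1]$. It receives $\mathbf E[\psi]$ up to an adversarial additive error, called the tolerance.

Call a set $A\subseteq\mathbb R^d$ *$m$-hidden* if
$$\mathbf E_S[|P|\mathbf 1_A]\le\tfrac\eta2\,\mathbf E_S|P|$$
for every origin-centered sphere $S$ and every polynomial $P$ of degree at most $m$. Here $\mathbf E_S$ is the uniform average over $S$.

**Lemma 6.1.** *Let $A$ be $m$-hidden, with $m+1\le\sqrt d$, and put $\nu=d^{-(m+1)/8}$. Let $f$ be a Boolean function with*
$$\kappa:=\Pr[f=-1]>0,\qquad\kappa':=\Pr[f=-1,\ x\notin A]\le\min\{\nu/4,\kappa/10\}.$$
*Then there are $\eta$-Massart noise rates for $f$ with the following property. Rotate the instance by a Haar-random orthogonal matrix $R$. Against a suitable oracle, any algorithm making at most $1/(100\nu^2)$ queries of tolerance $\nu$ reaches error $\kappa/10$ with probability at most $0.6$.*

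*Proof.* Let $A^-=A\cap\{f=-1\}$, and let $A^+$ be its complement in $\mathbb R^d$. Let $V$ be the span of the functions $\chi(\|x\|_2)\,Y(x/\|x\|_2)$, where $\chi$ is bounded and measurable and $Y$ is a spherical harmonic of degree at most $m$. Integrating the definition of $m$-hidden over the radius gives
$$(2-\eta)\,\mathbf E[|P|\mathbf 1_{A^-}]\le\eta\,\mathbf E[|P|\mathbf 1_{A^+}]\qquad\text{for all }P\in V.$$
So $P\mathbf 1_{A^+}\mapsto(2-\eta)\mathbf E[P\mathbf 1_{A^-}]$ is a well-defined functional of norm at most $\eta$ on a subspace of $L_1(A^+)$. By the Hahn–Banach theorem, it is represented by a function $\Phi:A^+\to[-\eta,\eta]$. Put $\Phi=-(2-\eta)$ on $A^-$. Then $\mathbf E[\Phi P]=0$ for all $P\in V$. Hence, on almost every sphere, $\Phi$ is orthogonal to all harmonics of degree at most $m$.

Let $\mathbf E[y\mid x]=-1$ where $f=-1$, and $\mathbf E[y\mid x]=1-\eta+\Phi(x)\in[1-2\eta,1]$ where $f=1$. This is $\eta$-Massart noise. The identity $\mathbf E[y\mid x]=1-\eta+\Phi(x)$ holds outside a set of measure $\kappa'$. We compare with the *null* distribution, in which $\mathbf E[y\mid x]=1-\eta$ everywhere.

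Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Its expectations under the rotated and null distributions differ by at most $|Z|+2\kappa'$, where $Z=\mathbf E_x[\psi_1(x)\Phi(Rx)]$. Each space of harmonics of degree above $m$ has dimension at least $\binom d{m+1}\ge\nu^{-4}$. Schur orthogonality on each sphere, followed by Jensen's inequality over the radius, gives $\mathbf E_R[Z^2]\le4\nu^4$. So the null expectation is an invalid answer with probability at most $16\nu^2$.

Fix the algorithm's random bits, and let $h$ be its output when every query receives the null answer. Except with probability $0.16$, all these answers are valid. It remains to bound the probability that the fixed function $h$ is $(\kappa/10)$-close to $f\circ R$.

Closeness requires $\Pr[h=-1]\le1.1\kappa$ and $\Pr_x[h(x)=f(Rx)=-1]\ge0.9\kappa$. The set $A$ occupies at most a quarter of each sphere. So, under the first condition, the second probability has mean at most $1.1\kappa/4+\kappa'\le0.375\kappa$ over $R$. By Markov's inequality, closeness has probability less than $0.42$. ∎

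**Lemma 6.2.** *Write $x=(x_1,z)$. If $m\le d$ and $12u\sqrt{2m+1}\le\eta$, then the cone $A=\{|x_1|\le u\|z\|_2/\sqrt d\}$ is $m$-hidden.*

*Proof.* We first derive a classical Nikolskii-type inequality. Let $P$ be univariate of degree at most $m$, and let $\Theta=P\varphi$. Then $\Theta$ lies in the span of the eigenfunctions of $-\frac{d^2}{dt^2}+t^2$ with eigenvalues at most $2m+1$. In Lebesgue norms, this gives $\|\Theta'\|_2\le\sqrt{2m+1}\,\|\Theta\|_2$. Therefore
$$\|\Theta\|_\infty^2\le\|\Theta\|_2\|\Theta'\|_2\le\sqrt{2m+1}\,\|\Theta\|_\infty\|\Theta\|_1,$$
that is, $\|\Theta\|_\infty\le\sqrt{2m+1}\,\|\Theta\|_1$.

Now let $P$ be homogeneous of degree $j\le m$ on $\mathbb R^d$. Applying this inequality for each fixed $z$ gives
$$\mathbf E[|P|\mathbf 1_A]\le2u\sqrt{(2m+1)/d}\;\mathbf E\big[|P|\,\|x\|_2\big].$$
Separate the radius from the direction, and use $\mathbf E\|x\|_2^{j+1}\le\sqrt{d+j}\;\mathbf E\|x\|_2^j$. We obtain $\mathbf E_S[|P|\mathbf 1_A]\le3u\sqrt{2m+1}\,\mathbf E_S|P|$.

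For a general $P$, the even and odd parts each agree on $S$ with a homogeneous polynomial of degree at most $m$. Each has $L_1$ norm at most $\mathbf E_S|P|$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 1.6.* For Part 1, let $p_0$ be the normalization of $x_1^2-9\gamma^2$, and let $f=\mathrm{sign}(p_0+\rho g)$ with $0\le\rho\le\gamma^2d^{-k}$. We have $\|g\|\le2$ except with probability $e^{-\Omega(d)}$. Fix such a $g$.

By Fact 2.1(c) and Gaussian concentration, $|\rho g|\le2\gamma^2$ and $\|z\|_2\ge\sqrt d/2$ outside a set of measure $e^{-\Omega(d)}$. Off that set, $f=-1$ when $|x_1|\le2\gamma$, and $f=1$ when $|x_1|\ge4\gamma$. Hence $\kappa\in[\gamma,4\gamma]$. Moreover, $\kappa'=e^{-\Omega(d)}$ for the cone of Lemma 6.2 with $u=8\gamma$.

Let $m$ be the largest integer with $96\gamma\sqrt{2m+1}\le\eta$. Then $m=\Theta(1/\gamma^2)$ and $m+1\le\sqrt d$, so Lemmas 6.1 and 6.2 apply. The law of $g$ is rotation invariant, so the rotated target is a $\rho$-perturbation of $p_0\circ R$. This proves Part 1.

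For Part 2, multiplying the labels by the known function $\mathrm{sign}\,a$ reduces to the case $a=1$. Let
$$A=\big\{x:\ b(x_1,\dots,x_n)<0,\ \ \big|\|x\|_2^2/d-1\big|\le d^{-1/4}\big\}.$$
Then $\kappa'=e^{-\Omega(\sqrt d)}$. On the spheres that meet $A$, the first $n$ coordinates converge uniformly in total variation to $\mathcal N(0,I_n)$ as $d\to\infty$ [DF87]. So for large $d$, the set $A$ has measure at most $2\gamma$ on every sphere.

By Cauchy–Schwarz and Fact 2.1(b), $A$ is $m$-hidden whenever $3^m\sqrt{2\gamma}\le\eta/2$. This allows $m=\Theta(\log(1/\gamma))$, and Lemma 6.1 completes the proof. ∎

## Appendix A: Omitted Proof from Section 3

We recall the proof of Fact 3.3 from [ESS19]. Let $R_+=\bigoplus_{j>0}R_j$. Choose a set $\mathcal E$ of homogeneous elements whose images form a basis of $R_+/R_+^2$. By induction on $j$, every element of degree $j$ is a polynomial in the members of $\mathcal E$ of degree at most $j$. It remains to show that $\mathcal E$ is algebraically independent.

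Well-order $\mathcal E$ compatibly with degree. If it is dependent, some $e\in\mathcal E$ satisfies a homogeneous relation $\sum_{i\le m}s_ie^i=0$ with $s_m\ne0$ and $m\ge1$. Here the $s_i$ lie in the subalgebra $S$ generated by the predecessors of $e$. Choose the relation with $m$ minimal, and then with $\deg s_m$ minimal.

A derivation $\partial$ of negative degree sends $e$ and its predecessors to elements of degree below $\deg e$. So it maps $e$ and $S$ into $S$. Applying it gives another relation over $S$:
$$(\partial s_m)\,e^m+(m\,s_m\,\partial e+\partial s_{m-1})\,e^{m-1}+\dots=0.$$
By minimality, $\partial s_m=0$ for every such $\partial$. The hypothesis then makes $s_m$ a scalar, which we take to be $1$. By minimality of $m$, we next have $\partial(me+s_{m-1})=0$ for every $\partial$. So $me+s_{m-1}=0$, and $e\in S$ because the characteristic is zero. This contradicts the linear independence of $\mathcal E$ modulo $R_+^2$. ∎
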